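# On the Price of Smoothness in Reparameterizable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reparameterizable reinforcement learning, the random inputs of a simulator are drawn once and reused for every policy. Wang et al. (2019) bound the resulting generalization gap through Lipschitz constants, and their bound can be exponential in the horizon. Since one environment has many reparameterizations, we ask how small the gap can be under the best reparameterization of a given smoothness.

Consider Gaussian transitions in $\mathbb R^d$, horizon $T\ge d$, $m$ policy parameters, $n$ episodes, and a closed-loop Lipschitz constant $\nu\ge100$. Among reparameterizations that are $L$-Lipschitz in the action, with $1\le L\le 2d$, the optimal worst-case gap is

$$\min\Big\{1,\sqrt{\frac{m\,\tau\log\nu}{n}}\Big\},\qquad \tau=\frac{\log(1+pT)}{p},\qquad p=\Big(1-\frac1L\Big)^d .$$

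This holds up to absolute constants when $\nu\ge L$, and up to a factor $O(\sqrt{\log L})$ otherwise. With no smoothness constraint, $\tau\log\nu$ is replaced by $\log T$. Thus every reparameterization with $L\le d/\log T$ needs a number of episodes linear in the horizon, while a discontinuous one needs only logarithmically many. The lower bound rests on a small-ball inequality for Lipschitz maps close to the identity.

## 1 Introduction

Reinforcement learning (RL) policies are often trained in simulators, and they can overfit the random numbers used in training. Wang et al. (2019) study this effect in **reparameterizable RL**, where each transition is a deterministic function of the state, the action and an exogenous random variable. Once these variables are drawn, policy search becomes empirical risk minimization. With $m$ parameters and $n$ episodes, they bound the intrinsic generalization gap by $\sqrt{m/n}$ times the Lipschitz constant of the return. For an expanding closed loop this constant is exponential in the horizon. It also grows as the simulator becomes less smooth.

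There are two obstacles to deciding how far this result can be improved. First, the gap is not determined by the Markov decision process (MDP) and the policy class. It also depends on how the simulator couples the trajectories of different policies, so an example built on one simulator may disappear under another. Second, a Lipschitz simulator can merge nearby trajectories while keeping their laws exact. A lower bound for all simulators has to limit such merging at every scale.

We overcome both with a volume argument. If a map of $\mathbb R^d$ is $L$-Lipschitz and stays near the identity, it can be locally constant on at most a fraction $(1-1/L)^d$ of space. We prove a version of this fact for approximate merging, and show that the same fraction governs the generalization gap.

**Related Work.** Reusing random inputs for policy search goes back to Kearns et al. (1999) and Ng and Jordan (2000); see also Jain and Varaiya (2006). For Lipschitz dynamics, Ng and Jordan already obtain sample bounds polynomial in the horizon and in the logarithm of the Lipschitz constant. They also give a deliberately complicated simulator for which uniform convergence fails, and note that a different simulator repairs the example. To our knowledge, the optimal horizon dependence over all simulators of a given smoothness has not been determined before.

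Iteration is known to amplify the capacity of a fixed number of parameters. Koiran and Sontag (1998) find both linear and logarithmic growth of the VC dimension of recurrent networks with the sequence length, depending on the activation. Parmas et al. (2018), Metz et al. (2021) and Suh et al. (2022) study the effect of expanding dynamics on reparameterized gradients.

Our discontinuous sampler is the layered multishift coupler of Wilson (2000), and our Lipschitz sampler replaces its jumps by ramps. Li and Anantharam (2019) prove limits on simultaneous couplings of Brownian motions, without a smoothness constraint. Our volume inequality is analogous to volumetric bounds for padded random partitions (Naor, 2021). Its proof uses the invertibility of the identity minus a contraction, a device familiar from monotone operator theory (Minty, 1962). The empirical process tools, Sudakov minoration and bracketing, are standard.

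**Our Contributions:**

- A lower bound on the gap that holds for every $L$-Lipschitz reparameterization of one Gaussian MDP.
- An explicit reparameterization that matches the bound, up to the logarithmic factor stated above, for all Gaussian MDPs. The number of episodes needed falls from linear to polylogarithmic in $T$ as $L$ grows from $d/\log T$ to $2d$.
- The optimal rate $\sqrt{m\log T/n}$ over all reparameterizations, smooth or not.

## 2 Notation and Formulation

We write $|\cdot|$ for the Euclidean norm and $s^{(1)}$ for the first coordinate of $s$. The letters $c,C$ denote positive absolute constants. Throughout, $T\ge\max\{d,2\}$ and $\nu>1$.

A **Gaussian MDP** has states in $\mathbb R^d$, an initial law $\mathcal P_0$, transitions $s_{t+1}\sim\mathcal N(f(s_t,a_t),I_d)$, and return $R=\sum_{t=0}^T r_t(s_t)$. Discounting is the case $r_t=\gamma^t r$. Policies are deterministic and stationary: $a_t=\pi(s_t;\theta)$, with $\theta$ in the unit ball of $\mathbb R^m$.

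A **reparameterization** consists of independent random variables $\xi_0,\dots,\xi_{T-1}$, independent of $s_0$, and measurable maps $\mathcal T_t$ such that

$$\mathcal T_t(s,a,\xi_t)\sim\mathcal N(f(s,a),I_d)\quad\text{for every fixed }(s,a).$$

Trajectories follow $s_{t+1}=\mathcal T_t(s_t,a_t,\xi_t)$. We call the reparameterization **$L$-smooth** if $a\mapsto\mathcal T_t(s,a,\xi)$ is $L$-Lipschitz for all $t,s,\xi$. Thus $L$ is the constant $L_{t2}$ of Wang et al. No regularity in $s$ is required, and $L=\infty$ means no constraint.

Let $R_\theta$ be the return of policy $\theta$, as a function of $(s_0,\xi_0,\dots,\xi_{T-1})$. Given $n$ independent copies of these inputs, put

$$\hat R_n(\theta)=\frac1n\sum_{i=1}^nR^i_\theta,\qquad \Phi_n=\mathbb E\sup_\theta\big|\hat R_n(\theta)-\mathbb ER_\theta\big| .$$

This is the intrinsic generalization gap, taken uniformly over policies. Outer expectations are understood where needed.

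## 3 Why Does the Reparameterization Matter?

This section gives intuition only. Under the usual choice $\mathcal T(s,a,\xi)=f(s,a)+\xi$, the noise cancels in the difference of two trajectories. Parameters at distance $\nu^{-T}$ can then have very different returns, and the class behaves like $\nu^{mT}$ unrelated policies.

Suppose instead that each step is locally constant with probability $p$. Such a step erases any small difference accumulated so far. Differences can grow only during runs of the other steps. For $p$ bounded away from one, the longest run has length about $\log(1+pT)/p$, and this length replaces $T$.

We will see that the best $p$ available to an $L$-smooth reparameterization is $(1-1/L)^d$. We therefore define the **effective horizon** $\tau$ by

$$p=\Big(1-\frac1L\Big)^d,\qquad \tau=\frac{\log(1+pT)}{p},$$

with $\tau=T$ when $p=0$. By concavity of the logarithm,

$$1\le\log(1+T)\le\tau\le T,\qquad\text{and}\qquad \tau\ge T\log2\ \text{ if }pT\le1. \tag{1}$$

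## 4 Main Result

We use a normalized form of the assumptions of Wang et al., with the first one placed on the mean of the transition.

**Assumption 1.** The mean $f(s,a)$ is $L_f$-Lipschitz in $s$ and $1$-Lipschitz in $a$.

**Assumption 2.** The policy $\pi(s;\theta)$ is $L_\pi$-Lipschitz in $s$ and $1$-Lipschitz in $\theta$, and $L_f+L_\pi\le\nu$.

**Assumption 3.** Each $r_t$ is $1$-Lipschitz, and $|R|\le1$.

The lower bound uses the MDP

$$s_{t+1}\sim\mathcal N(a_t,I_d),\qquad R=\sin s_T^{(1)}. \tag{2}$$

Adding a noiseless clock coordinate expresses this terminal reward as a time-independent Lipschitz reward, as in Wang et al.

**Theorem 1.** *Let $L\in[1,\infty]$, and let $H$ be any of the following:*

- *(a) $H=\tau\log\nu$, provided $\nu\ge100$ and $L\le2d$;*
- *(b) $H=T\log\nu$, provided $L\le(1-\nu^{-1/8})^2\,d/\log(2T)$;*
- *(c) $H=\log T$, with no further condition.*

*There is a finitely supported initial law for the MDP (2) with the following property. For every $L$-smooth reparameterization, there is a policy class satisfying Assumption 2 such that $\mathbb ER_\theta=0$ for all $\theta$ and, for every $n$,*

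$$\Phi_n\ \ge\ \mathbb E\sup_\theta\hat R_n(\theta)\ \ge\ c\min\Big\{1,\sqrt{\frac{mH}{n}}\Big\}.$$

Since all expected returns vanish, the bound applies to the gap of the empirical return maximizer itself. Part (b) shows that in high dimension any expansion rate $\nu>1$ suffices.

**Theorem 2.** *For every $L\in[1,\infty]$, every Gaussian MDP satisfying Assumptions 1 and 3 has an $L$-smooth reparameterization such that, for every policy class satisfying Assumption 2,*

$$\Phi_n\le C\min\Big\{1,\sqrt{\frac{mH'}{n}}\Big\},\qquad H'=\begin{cases}\tau\log(2L\nu),&L<\infty,\\ \log T,&L=\infty.\end{cases}$$

Write the worst-case gap of the best $L$-smooth reparameterization as $\min\{1,\sqrt{mH^*/n}\}$, up to constants. For $\nu\ge100$ the theorems give the following values.

| Smoothness | Order of $H^*$ |
|---|---|
| $1\le L\le\min\{2d,\nu\}$ | $\tau\log\nu$ |
| $1\le L\le\max\{1,d/\log T\}$ | $T\log\nu$ |
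| $L=d/(\kappa\log T)\to\infty$, with $\kappa\in(0,1)$ fixed | $T^{\kappa+o(1)}\log\nu$ |
| $L=2d$ | between $\log T\log\nu$ and $\log T\log(d\nu)$ |
| $L=\infty$ | $\log T$ |

In the second row $pT\le1$, and the upper bound is Theorem 2 with $L=1$.

Under the assumptions of Wang et al., the factor $\nu^T$ therefore cannot be improved beyond $\sqrt{T\log\nu}$. Redesigning the simulator does not help while its Lipschitz constant is at most $d/\log T$. Their bound also ranks simulators differently from the true worst-case gap. For the MDP (2), it is smallest at $L=1$ and exponentially larger at $L=2d$. Yet the simulator of Theorem 2 with $L=2d$ needs fewer episodes than any $1$-smooth simulator, by a factor of at least $cT/\log^2T$.

## 5 Bounding the Gap from Below

The main tool is the following inequality. For $\eta\in[0,1]$ let

$$F(\eta)=\Big(1-\frac{(1-\sqrt\eta)^2}{L}\Big)^d,$$

and let $F(\eta)=1$ for $\eta>1$. This is a distribution function on $[0,1]$ with an atom of mass $p$ at zero.

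**Lemma 1.** *Let $Q,Q':\mathbb R^d\to\mathbb R^d$, where $Q$ is measurable and $Q'$ is $L$-Lipschitz, $1\le L<\infty$. Let $Y$ be uniform on a translate of $[-M,M]^d$, and let $U$ be independent and uniform on the unit ball. For all $v\in\mathbb R^d$, $\rho,S>0$ and $\eta\ge0$,*

$$\mathbb P\Big(|Q'(Y+v+\rho U)-Q(Y)|\le\eta\rho,\ \ |Q(Y)-Y|\le S\Big)\le F(\eta)+\frac{2d(S+\rho)}{M}.$$

Lemma 6 below shows that the value $F(0)=p$ is optimal. Allowing two different maps is what lets Theorem 1 dispense with regularity in the state.

### 5.1 Random Controllers

A **random controller** is a random sequence $(A_t,h_t,b_{t+1})_{0\le t<T}$, independent of the simulator's inputs. For fixed numbers $\nu_0\in[1,\nu)$ and $M$, we require that:

- $A_t$ is a $d\times d$ matrix of operator norm at most $\nu_0$;
- $h_t$ is a $1$-Lipschitz map from parameters to the unit ball of $\mathbb R^d$;
- $b_t\in[-M,M]^d$, and $b_0=0$.

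*Anchors* are deterministic points $o_0,\dots,o_T$ on the first coordinate axis, at multiples of the period of the sine. They define waypoints $w_t=o_t+b_t$. In the MDP (2), the controller starts at $s_0=w_0$ and plays

$$a_t=w_{t+1}+A_t(s_t-w_t)+h_t(\theta). \tag{3}$$

The deviation $x_t=s_t-w_t$ satisfies $x_{t+1}=A_tx_t+h_t(\theta)+N_t$, where $N_t=s_{t+1}-a_t$ is standard normal given the controller and the past. Hence, for every realization of the controller and every reparameterization,

$$\mathbb E|x_t|\le2\sqrt d\,T\nu^T. \tag{4}$$

Put $c_0=10^{-5}$. A controller **separates** a finite parameter set $\Theta$ if

$$\mathbb E(R_\theta-R_{\theta'})^2\ge c_0\quad\text{for all distinct }\theta,\theta'\in\Theta,$$

for all anchors and all $L$-smooth reparameterizations. Here the expectation includes the randomness of the controller.

**Lemma 2.** *In cases (a) and (b) of Theorem 1, suppose $H\ge320\log(64\sqrt d)$. Then some random controller separates a set with $\log|\Theta|\ge mH/320$.*

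**Lemma 3.** *For every $L\in[1,\infty]$, some random controller separates a set with $\log|\Theta|\ge\frac m2\log T$.*

### 5.2 From Separation to Overfitting

The next lemma stores the time and the controller's randomness in the position of the state.

**Lemma 4.** *Suppose a random controller separates $\Theta$. Then there is a finitely supported initial law such that, for every $L$-smooth reparameterization of (2), some policy class satisfying Assumption 2 has $\mathbb ER_\theta=0$ for all $\theta$, and $\mathbb E(R_\theta-R_{\theta'})^2\ge c_0/8$ for all distinct $\theta,\theta'\in\Theta$.*

The last step is a one-sided form of Sudakov minoration.

**Lemma 5.** *Let $(R_\theta)_{\theta\in\Theta}$ be finitely many centered random variables in $[-1,1]$, with $\mathbb E(R_\theta-R_{\theta'})^2\ge c_0/8$ for $\theta\ne\theta'$. Then*

$$\mathbb E\max_{\theta\in\Theta}\hat R_n(\theta)\ge c\min\Big\{1,\sqrt{\frac{\log|\Theta|}{n}}\Big\}.$$

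## 6 Bounding the Gap from Above

The following reparameterization does not depend on the policy class.

> **Algorithm 1: Layered sampler with ramps, for $1<L\le\infty$**
>
> Independently for each time $t$ and each coordinate $j$:
>
> 1. Draw $W$ as the norm of a standard normal vector in $\mathbb R^3$, and independently draw $V$ uniform on $[0,1]$. Put $P=2W/(1-1/L)$.
> 2. Let $\psi$ be the $P$-periodic function with $\psi(u)=W-u$ on $[0,2W)$ and $\psi(u)=-W+(L-1)(u-2W)$ on $[2W,P)$. The second interval is empty if $L=\infty$.
> 3. Put $q_{t,j}(y)=y+\psi(y+PV)$.
>
> Let $Q_t$ apply $q_{t,j}$ to coordinate $j$, and set $\mathcal T_t(s,a,\xi_t)=Q_t(f(s,a))$.

For $L=1$ we use $Q_t(y)=y+\xi_t$ with $\xi_t$ standard normal.

**Lemma 6.** *The map $Q_t$ is $L$-Lipschitz, and $Q_t(y)\sim\mathcal N(y,I_d)$ for every $y$. For $0<\rho\le1$, the probability that $Q_t$ is constant on $y+[-\rho,\rho]^d$ does not depend on $y$ and lies in $[p(1-d\rho),\,p]$.*

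For finite $L$ this simulator is Lipschitz in the state as well, so it belongs to the class studied by Wang et al. Its return is stable on much larger neighborhoods than its worst-case Lipschitz constant suggests.

**Lemma 7.** *Use this reparameterization under Assumptions 1–3. For every $\epsilon\in(0,1]$ there is $\delta\in(0,1]$ with $\log(3/\delta)\le CH'\log(e/\epsilon)$ such that, for each fixed $\theta$, with probability at least $1-\epsilon^2$,*

$$|R_{\theta'}-R_\theta|\le\epsilon\quad\text{for all }\theta'\text{ with }|\theta'-\theta|\le\delta .$$

## 7 Discussion and Future Work

Smoothness of a simulator guarantees uniform convergence, but it also limits the rate. A sufficiently smooth simulator must pass on the fine digits of the parameter, and an expanding policy can use those digits to fit the training noise.

Several questions remain. When $L$ is much larger than $\nu$ and $pT>1$, our bounds on $H^*$ can differ by a factor of order $\log L$. The hard instance has waypoints spread over distances exponential in $T$, and better rates may be possible on small state spaces. Theorem 1 allows the simulator to depend on the MDP but not on the policy class, and it assumes that the inputs $\xi_t$ are independent over time. We do not know the optimal rate for simulators designed for one known policy class. Finally, we have treated only the intrinsic error, and not the error caused by a shift of the environment.

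## A Proof of Lemma 1

The claim is trivial for $\eta\ge1$, and the case $\eta=0$ follows by letting $\eta\downarrow0$. So let $x=\sqrt\eta\in(0,1)$, and put

$$\kappa=\frac{1-x}{L},\qquad G(y)=y-\kappa Q'(y).$$

The map $\kappa Q'$ is $(1-x)$-Lipschitz. By the contraction principle, $G$ is a bijection of $\mathbb R^d$, and $G^{-1}$ is $(1/x)$-Lipschitz.

Let $E$ be the set of values $(y,u)$ of $(Y,U)$ for which the event holds. Let $E'$ be its image under $(y,u)\mapsto(y,z)$, where

$$z=y+v+\rho u-\kappa Q(y).$$

By Fubini's theorem, $\operatorname{vol}E'=\rho^d\operatorname{vol}E$. We now bound this volume by integrating in the other order.

First, $z=(1-\kappa)y+v+\rho u-\kappa(Q(y)-y)$. Hence on $E'$ the point $z$ lies in a fixed cube of half-side $(1-\kappa)M+\rho+S$.

Second,

$$|z-G(y+v+\rho u)|=\kappa\,|Q'(y+v+\rho u)-Q(y)|\le\kappa x^2\rho .$$

Applying $G^{-1}$ gives $|G^{-1}(z)-(y+v+\rho u)|\le\kappa x\rho$. So for fixed $z$, the point $y$ lies in the ball of radius $\rho(1+\kappa x)$ about $G^{-1}(z)-v$.

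Multiplying the volumes of the cube and the ball, and normalizing, we obtain

$$\mathbb P\big((Y,U)\in E\big)\le\Big[\Big(1-\kappa+\frac{S+\rho}{M}\Big)(1+\kappa x)\Big]^d\le\Big[1-\frac{(1-x)^2}{L}+\frac{2(S+\rho)}{M}\Big]^d .$$

The probability is also at most one, and $u\mapsto\min\{1,u\}^d$ is $d$-Lipschitz on $[0,\infty)$. This proves the claim. ∎

## B Proof of Lemma 2

**The controller.** Put $\rho_*=32\sqrt d$ and $\delta=\rho_*e^{-H/160}$. The hypothesis gives $2\delta\le e^{-H/320}<1$. Let $\Theta$ be a maximal $2\delta$-separated subset of the parameter ball. Comparing volumes gives $|\Theta|\ge(2\delta)^{-m}\ge e^{mH/320}$.

Draw the following objects independently for each $t$.

- The vector $b_{t+1}$ is uniform on $[-M,M]^d$. Here $M$ is a large multiple of the period of the sine, chosen in Step 2.
- The vectors $U_{t,\vartheta}$, $\vartheta\in\Theta$, are uniform on the unit ball of $\mathbb R^d$.
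- The matrix $G_t$ is a Haar orthogonal matrix multiplied by the norm of an independent uniform point of the unit ball. Thus $\|G_t\|\le1$, and for each fixed $D$ the vector $G_tD$ is uniform on the ball of radius $|D|$.

Set

$$h_t(\theta)=\sum_{\vartheta\in\Theta}(\delta-|\theta-\vartheta|)_+\,U_{t,\vartheta},\qquad A_t=\alpha I+\beta G_t,$$

where $(\alpha,\beta)=(\nu/2,\nu/4)$ in case (a) and $(\alpha,\beta)=(0,\sqrt\nu)$ in case (b). The summands of $h_t$ are $1$-Lipschitz and are nonzero on disjoint open balls, so $h_t$ is $1$-Lipschitz. This is a random controller with $\nu_0=\alpha+\beta$.

Fix anchors, an $L$-smooth reparameterization, and distinct $\theta,\theta'\in\Theta$. Primes refer to the trajectory of $\theta'$. Define

$$D_t=s_t'-s_t,\qquad\rho_t=\max\{\beta|D_t|,\delta\},\qquad\Gamma_t=|D_{t+1}|/\rho_t .$$

Then $\rho_t\ge\delta$ and $\rho_{t+1}\ge\beta\Gamma_t\rho_t$. Let $\mathcal F_t$ be generated by all variables drawn in steps before $t$.

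**Step 1: one transition.** We have

$$a'_t-a_t=\alpha D_t+\beta G_tD_t+\delta U_{t,\theta'}-\delta U_{t,\theta}.$$

Given $\mathcal F_t$, this has the form

$$a'_t-a_t=v+\rho_tU,\qquad U\text{ uniform on the unit ball and independent of }v. \tag{5}$$

Indeed, take $U=G_tD_t/|D_t|$ if $\beta|D_t|\ge\delta$, and $U=U_{t,\theta'}$ otherwise.

Given $\mathcal F_t$, the waypoint $Y=w_{t+1}$ is uniform on a cube and independent of the other variables of step $t$. The action $a_t$ is $Y$ shifted by $A_tx_t+h_t(\theta)$, a vector of norm at most $\nu|x_t|+1$. Therefore the conditional laws of $(a_t,v,U,\xi_t)$ and $(Y,v,U,\xi_t)$ differ in total variation by at most $d(\nu|x_t|+1)/M$.

Condition further on $(v,\xi_t)$, and apply Lemma 1 with

$$Q=\mathcal T_t(s_t,\cdot,\xi_t),\qquad Q'=\mathcal T_t(s'_t,\cdot,\xi_t),\qquad S=\sqrt M .$$

Given $\mathcal F_t$ alone, $Q(Y)-Y$ is standard normal, so its norm exceeds $S$ with probability at most $d/M$. Thus, for all $\eta\ge0$,

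$$\mathbb P(\Gamma_t\le\eta\mid\mathcal F_t)\le F(\eta)+\varepsilon_t,\qquad\varepsilon_t=\frac dM\big(\nu|x_t|+2+2\sqrt M+2\rho_t\big). \tag{6}$$

**Step 2: comparison with independent variables.** We have $\rho_t\le\nu(|x_t|+|x'_t|)+1$, and the bound (4) does not involve $M$. So we can fix $M$, independently of the anchors, the reparameterization and the pair $\theta,\theta'$, such that $\sum_{t<T}\mathbb E\varepsilon_t\le1/2400$.

Let $F_t$ be the conditional distribution function of $\Gamma_t$ given $\mathcal F_t$. Take a fresh uniform variable $\omega_t\in[0,1]$, include it in $\mathcal F_{t+1}$, and put

$$V_t=(1-\omega_t)F_t(\Gamma_t-)+\omega_tF_t(\Gamma_t).$$

Given $\mathcal F_t$, the variable $V_t$ is uniform on $[0,1]$, and so is $V'_t=(V_t-\varepsilon_t)\bmod1$. Hence the variables

$$Z_t=\min\{\eta\ge0:F(\eta)\ge V'_t\}$$

are independent with distribution function $F$. By (6), $V_t\le F(\Gamma_t)+\varepsilon_t$, so $Z_t\le\Gamma_t$ whenever $V_t\ge\varepsilon_t$. Outside an event of probability at most $1/2400$, we therefore have

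$$\rho_{t+1}\ge\beta Z_t\rho_t\quad\text{for all }t<T. \tag{7}$$

**Step 3: the trajectories move apart.** We claim that

$$\mathbb P(\rho_{T-1}\ge\rho_*)\ge1/4800. \tag{8}$$

In case (b), the condition on $L$ gives $F(\nu^{-1/4})\le1/(2T)$. So with probability at least $1/2$, every $Z_t$ exceeds $\nu^{-1/4}$. If (7) also holds, then $\rho_{T-1}\ge\delta\nu^{(T-1)/4}\ge\delta e^{H/8}\ge\rho_*$. This proves (8) in case (b).

Now consider case (a). The function $u\mapsto1-(1-u/L)^d$ is concave on $[0,1]$ and vanishes at zero. Hence $\mathbb P(Z_t>\eta)\ge(1-p)(1-\sqrt\eta)^2$ for $\eta\in[0,1]$, and

$$\mathbb E\big[\log(1/Z_t)\mid Z_t>0\big]\le\int_0^\infty\big(1-(1-e^{-u/2})^2\big)\,du=3 .$$

Let $k=\lceil\tau/4\rceil$. By (1), $k\le\min\{T-1,5\tau/4\}$. Call a block of $k$ consecutive steps *good* if the product of its $Z_t$ is at least $e^{-3.1k}$. Condition on all of these $Z_t$ being positive and apply Markov's inequality. This shows that a block is good with probability at least $(1-p)^k/31$.

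Since $L\le2d$, we have $p\le e^{-1/2}$, and hence $1-p\ge e^{-2p}$. Consequently

$$(1-p)^k\ge e^{-2p(\tau/4+1)}\ge e^{-2}(1+pT)^{-1/2}.$$

The steps $0,\dots,T-2$ contain

$$\Big\lfloor\frac{T-1}{k}\Big\rfloor\ge\frac{T}{4k}\ge\frac{T}{5\tau}\ge\frac{\sqrt{1+pT}}{5}$$

disjoint blocks, where we used $\log(1+u)\le u/\sqrt{1+u}$. So some block is good with probability at least $1-\exp(-e^{-2}/155)\ge1/1200$.

For $\nu\ge100$ we have $\beta e^{-3.1}\ge\nu^{1/40}$. Under (7), a good block therefore ends with $\rho_t\ge\delta\nu^{k/40}\ge\rho_*$. Thus, with probability at least $1/2400$, there is a first time $\sigma\le T-1$ at which $\rho_\sigma\ge\rho_*$.

It remains to show that the trajectories stay apart. If $\rho_t\ge\rho_*$, then $|A_tD_t|\ge(\alpha-\beta)|D_t|=\rho_t$, and so

$$|D_{t+1}|\ge\rho_t-\big(2+|N_t|+|N'_t|\big).$$

The bracket has conditional mean at most $4\sqrt d$. With conditional probability at least $1-8\sqrt d/\rho_t$ it is at most $\rho_t/2$, and then $\rho_{t+1}\ge\beta\rho_t/2\ge2\rho_t$. Starting at time $\sigma$, the conditional probability that this doubling ever fails is at most $\sum_{i\ge0}8\sqrt d/(2^i\rho_*)=1/2$. This proves (8).

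**Step 4: the returns differ.** Write $a,a'$ for the two actions at time $T-1$. Given the past and these actions, the conditional mean of $R_\theta-R_{\theta'}$ is $e^{-1/2}(\sin a^{(1)}-\sin a'^{(1)})$, whatever the coupling. Because of $b_T$, the phase of $a^{(1)}$ is uniform and independent of $a'-a$, given $\mathcal F_{T-1}$. Jensen's inequality and (5) give

$$\mathbb E\big[(R_\theta-R_{\theta'})^2\mid\mathcal F_{T-1}\big]\ge e^{-1}\Big(1-\mathbb E\big[\cos(a'-a)^{(1)}\mid\mathcal F_{T-1}\big]\Big)\ge e^{-1}\big(1-|\varphi(\rho_{T-1})|\big),$$

where $\varphi$ is the characteristic function of $U^{(1)}$.

The density of $U^{(1)}$ is unimodal. Its maximum is the ratio of the volumes of the unit balls in dimensions $d-1$ and $d$, which is at most $\sqrt d$. Integration by parts gives $|\varphi(\rho)|\le2\sqrt d/\rho\le1/16$ for $\rho\ge\rho_*$. By (8),

$$\mathbb E(R_\theta-R_{\theta'})^2\ge\frac{15}{16e\cdot4800}>c_0 .\qquad∎$$

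## C Proof of Lemma 3

Let $\delta=1/(4\sqrt{T-1})$, and let $\Theta$ be a maximal $2\delta$-separated subset of the parameter ball. Then $|\Theta|\ge(2\sqrt{T-1})^m\ge T^{m/2}$.

Draw independent uniform signs $\sigma_\vartheta$, $\vartheta\in\Theta$, and let all $b_t=0$. For $t\le T-2$ take

$$A_t=I,\qquad h_t(\theta)=e_1\sum_{\vartheta\in\Theta}\sigma_\vartheta(\delta-|\theta-\vartheta|)_+ .$$

For the last step take $A_{T-1}=I/\sqrt{T-1}$ and $h_{T-1}=0$.

Given the signs, for $\theta\in\Theta$ we have $x_T^{(1)}\sim\mathcal N(\sigma_\theta/4,\,2)$ under every reparameterization. The conditional mean of $R_\theta$ is therefore $e^{-1}\sigma_\theta\sin(1/4)$. By Jensen's inequality, distinct $\theta,\theta'\in\Theta$ satisfy

$$\mathbb E(R_\theta-R_{\theta'})^2\ge2e^{-2}\sin^2(1/4)>c_0.\qquad∎$$

## D Proof of Lemma 4

**The initial law.** Fix an integer $J>64c_0^{-2}\log|\Theta|$. By (4) and Markov's inequality, there is a radius $K$ such that

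$$\mathbb P\big(\max_t|x_t|>K\big)\le c_0/400 \tag{9}$$

for every parameter, realization of the controller, and reparameterization. Let $\Lambda$ be a large multiple of the period of the sine, and define

$$o^j_t=\big(j(T+1)-t\big)\Lambda e_1,\qquad1\le j\le J,\quad0\le t\le T.$$

These are distinct positive multiples of $\Lambda e_1$. Let $\mathcal P_0$ be uniform on the $2J$ points $\pm o^j_0$.

**Fixing the randomness.** Fix an $L$-smooth reparameterization. Draw $J$ independent copies of the controller, and run copy $j$ with the anchors $o^j_t$. Let $\tilde R_\theta$ be the return of a uniformly chosen copy.

For distinct $\theta,\theta'\in\Theta$, the conditional expectation of $(\tilde R_\theta-\tilde R_{\theta'})^2$ given the copies is an average of $J$ independent variables in $[0,4]$. Each has mean at least $c_0$. By Hoeffding's inequality, the average falls below $c_0/2$ with probability at most $e^{-Jc_0^2/32}<|\Theta|^{-2}$. We can therefore fix realizations of the copies such that

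$$\|\tilde R_\theta-\tilde R_{\theta'}\|_{L^2}\ge\sqrt{c_0/2}\quad\text{for all distinct }\theta,\theta'\in\Theta. \tag{10}$$

**The policy.** For $t<T$, let $B^j_t$ be the closed ball of radius $K$ about $w^j_t$. On this ball put

$$\pi^0(s)=w^j_{t+1}+A^j_t(s-w^j_t),$$

and on $-B^j_t$ put $\pi^0(s)=-\pi^0(-s)$. On each ball, $\pi^0$ is $\nu_0$-Lipschitz.

The map $\pm o^j_t\mapsto\pm o^j_{t+1}$ on anchors is $1$-Lipschitz. Points of the balls, and their images, lie within a distance of the corresponding anchors that depends only on $M,K,\nu,d$. So for large $\Lambda$ the balls are disjoint, and $\pi^0$ is $(\nu_0+O(1/\Lambda))$-Lipschitz on their union.

Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $\pi^0$ in this way and take the odd part of the extension. This preserves both the values on the balls and the Lipschitz bound.

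Let $\chi^j_t(s)=\big(1-4\operatorname{dist}(s,B^j_t)/\Lambda\big)_+$, and define

$$\pi(s;\theta)=\pi^0(s)+\sum_{j,\;t<T}\big(\chi^j_t(s)-\chi^j_t(-s)\big)h^j_t(\theta).$$

For large $\Lambda$, the cutoffs and their reflections have disjoint supports. The sum is then $1$-Lipschitz in $\theta$ and $(4/\Lambda)$-Lipschitz in $s$. Since $\nu_0<\nu$ and $L_f=0$, Assumption 2 holds once $\Lambda$ is large enough. The required $\Lambda$ does not depend on the reparameterization or on the realizations, so neither does $\mathcal P_0$.

**The returns.** The policy is odd and $\mathcal P_0$ is symmetric. Hence $s_T$ has a symmetric law, and $\mathbb ER_\theta=0$ for every $\theta$.

Condition on a start at one of the points $+o^j_0$, an event of probability $1/2$. The policy agrees with (3) as long as $|x_t|\le K$. By (9), $\|R_\theta-\tilde R_\theta\|_{L^2}\le\sqrt{c_0}/10$. Together with (10), this gives a conditional $L^2$ distance of at least $\sqrt{c_0}/2$ between $R_\theta$ and $R_{\theta'}$. Removing the conditioning gives $\mathbb E(R_\theta-R_{\theta'})^2\ge c_0/8$. ∎

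## E Proof of Lemma 5

We use Sudakov minoration for Bernoulli processes (Talagrand, 2014, Section 5.3). If $u_1,\dots,u_N\in[-1,1]^n$ have pairwise Euclidean distances at least $\lambda$, and $\sigma$ is a uniform sign vector, then

$$\mathbb E\max_j\langle\sigma,u_j\rangle\ge c\min\{\lambda\sqrt{\log N},\ \lambda^2\}. \tag{11}$$

We may assume $|\Theta|\ge2$. Put $S_\theta=n\hat R_n(\theta)$ and $\ell=\min\{n,\log|\Theta|\}$. We must show that $\mathbb E\max_\theta S_\theta\ge c\sqrt{n\ell}$.

For two distinct parameters, $S=S_\theta-S_{\theta'}$ satisfies $\mathbb ES^2\ge cn$ and $\mathbb ES^4\le Cn^2$. Since both sums are centered, Hölder's inequality gives

$$\mathbb E\max\{S_\theta,S_{\theta'}\}=\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge c\sqrt n .$$

This settles the case where $\ell$ is bounded, so assume that $\ell$ exceeds a large absolute constant.

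Put $c_1=c_0/8$, and keep only $N=\min\{|\Theta|,\lfloor e^{c_1^2n/512}\rfloor\}$ of the parameters. Then $\log(N/2)\ge c\ell$. Take a second independent sample $\bar R^i_\theta$, and put

$$\mu_\theta=\tfrac12\sum_{i=1}^n(R^i_\theta+\bar R^i_\theta),\qquad u_\theta=\tfrac12\big(R^i_\theta-\bar R^i_\theta\big)_{i\le n}.$$

Choosing one episode at random from each pair shows that $(S_\theta)_\theta$ has the same law as $(\mu_\theta+\langle\sigma,u_\theta\rangle)_\theta$. Consider two events.

- By Chebyshev's inequality, $\mathbb P(\mu_\theta<-2\sqrt n)\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the parameters have $\mu_\theta\ge-2\sqrt n$.
- For $\theta\ne\theta'$, the quantity $|u_\theta-u_{\theta'}|^2$ is a sum of $n$ independent terms in $[0,4]$, each of mean at least $c_1/2$. By Hoeffding's inequality, it falls below $c_1n/4$ with probability at most $e^{-c_1^2n/128}\le N^{-4}$. So with probability at least $3/4$, this happens for no pair.

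Both events hold with probability at least $1/2$. On their intersection, apply (11) to the parameters with $\mu_\theta\ge-2\sqrt n$. The expected maximum over the signs is then at least $c\sqrt{n\ell}-2\sqrt n$. Off the intersection, it is at least $-|\mu_\theta|$ for any fixed $\theta$, and $\mathbb E|\mu_\theta|\le\sqrt n$. Thus

$$\mathbb E\max_\theta S_\theta\ge\tfrac c2\sqrt{n\ell}-3\sqrt n,$$

which suffices for large $\ell$. ∎

## F Proof of Lemma 6

The case $L=1$ is immediate. For $1<L<\infty$, each $q_{t,j}$ is continuous and piecewise linear with slopes $0$ and $L$. Hence $Q_t$ is $L$-Lipschitz.

Each linear piece of $\psi$ sweeps $[-W,W]$ at constant speed. So given $W$, the variable $\psi(y+PV)$ is uniform on $[-W,W]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Therefore $\psi(y+PV)$ has the law of one coordinate of a standard normal vector. Independence of the coordinates gives $Q_t(y)\sim\mathcal N(y,I_d)$.

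The map $q_{t,j}$ is constant on $[y-\rho,y+\rho]$ exactly when this interval, shifted by $PV$, lies in a descending piece of $\psi$. This event has probability

$$\mathbb E\,\frac{(2W-2\rho)_+}{P}=\Big(1-\frac1L\Big)\,\mathbb E\Big(1-\frac\rho W\Big)_+ .$$

Since $\mathbb E[1/W]\le1$, the last expectation lies in $[1-\rho,1]$. Taking the $d$-th power proves the claim. ∎

## G Proof of Lemma 7

Let $y_t=f(s_t,\pi(s_t;\theta))$, and define $y'_t$ in the same way for a parameter $\theta'$ with $|\theta'-\theta|\le\delta$. By Assumptions 1 and 2,

$$|y'_t-y_t|\le\nu|s'_t-s_t|+\delta. \tag{12}$$

Call step $t$ *flat* if $Q_t$ is constant on $y_t+[-\rho,\rho]^d$. This depends on $\theta$ but not on $\theta'$. By Lemma 6, the conditional probability of flatness given the past is a constant $q\in[p(1-d\rho),p]$. So the steps are flat independently, each with probability $q$.

**The case $L=\infty$.** Here $p=1$. Take $\rho=\delta=\epsilon^2/(dT)$. With probability at least $1-\epsilon^2$, every step is flat. Then (12) and induction give $s'_t=s_t$ for all $t$. Since $d\le T$, the required bound on $\log(3/\delta)$ holds.

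**The case $L<\infty$.** Take $\rho=1/(2d)$, so that $p/2\le q\le p$. A maximal run of non-flat steps begins at time zero or just after a flat step. Hence a run of length at least $k$ occurs with probability at most

$$(1+qT)(1-q)^k\le(1+pT)e^{-pk/2}.$$

Put $k=T$ if $pT\le1$, and $k=\big\lceil\frac2p\log\frac{1+pT}{\epsilon^2}\big\rceil$ otherwise. In both cases, with probability at least $1-\epsilon^2$, no run is longer than $k$. Moreover $k\le C\tau\log(e/\epsilon)$. This follows from (1) in the first case, and from $1/p\le\tau/\log2$ in the second.

Set

$$\delta=\frac{\epsilon\,(2L\nu)^{-k}}{2dTL},$$

and suppose that no run is longer than $k$. Let $j_t\le k$ be the number of consecutive non-flat steps immediately before $t$. We show by induction that

$$|y'_t-y_t|\le(2L\nu)^{j_t}\delta\le\rho .$$

This holds at $t=0$ by (12). If step $t$ is flat, then $s'_{t+1}=s_{t+1}$, so $|y'_{t+1}-y_{t+1}|\le\delta$. Otherwise,

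$$|y'_{t+1}-y_{t+1}|\le L\nu(2L\nu)^{j_t}\delta+\delta\le(2L\nu)^{j_t+1}\delta .$$

This completes the induction. By Assumption 3, $|R_{\theta'}-R_\theta|\le TL(2L\nu)^k\delta\le\epsilon$. Finally, $\log d\le\log T\le\tau$ gives

$$\log(3/\delta)=k\log(2L\nu)+\log(6dTL/\epsilon)\le C\tau\log(2L\nu)\log(e/\epsilon).\qquad∎$$

## H Proof of Theorem 1

Case (c) follows from Lemmas 3, 4 and 5.

In cases (a) and (b), if $H\ge320\log(64\sqrt d)$, apply Lemmas 2, 4 and 5. Otherwise $T\ge\max\{d,2\}$ gives $H\le2080\log T$, and the claim follows from case (c) with a smaller absolute constant. ∎

## I Proof of Theorem 2

By Lemma 6 and Assumption 1, the construction of Section 6 is an $L$-smooth reparameterization.

We use the bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35). Suppose that a class of functions bounded by one can be covered, for each $u$, by $N_{[\,]}(u)$ brackets of $L^2$ width at most $u$. Then the expected uniform deviation of its empirical means from its true means is at most

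$$\frac{C}{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(u)}\,du .$$

Given $\epsilon$, take $\delta$ from Lemma 7 and a $\delta$-net of the parameter ball with at most $(3/\delta)^m$ points. For a net point $\theta$, let $E_\theta$ be the exceptional event in Lemma 7. The two functions

$$R_\theta\pm\big(\epsilon+2\cdot\mathbf 1_{E_\theta}\big)$$

bracket every $R_{\theta'}$ with $|\theta'-\theta|\le\delta$. This bracket has $L^2$ width at most $6\epsilon$. Hence $\log N_{[\,]}(6\epsilon)\le CmH'\log(e/\epsilon)$, and the integral gives $\Phi_n\le C\sqrt{mH'/n}$. Together with the trivial bound $\Phi_n\le2$, this proves the theorem. ∎
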